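# A sharp threshold for spurious local minima of nonparametric least squares in integer-valued GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonconvex least squares problem in a Poisson INGARCH(1,1) model with a bounded, contractive, nonparametric link function and an optional finite-valued deterministic covariate. The slope of the link in the hidden intensity lies in $[L_0,L_1]$, where $-L_1\le L_0<L_1$. If $L_0>4L_1^3-3L_1$, every stationary point on a quadratic spline sieve has squared loss of order $(\log n/n)^{2/3}$. Averaged projected gradient descent then attains this order from any starting point in polynomially many steps. If $L_0<4L_1^3-3L_1$, there are models with inconsistent local minimizers. For the usual contractive class, $L_0=-L_1$, the threshold is $L_1=1/\sqrt2$ and the counterexample has no covariate. For $L_0>-L_1$ our counterexamples use a periodic covariate. A damped gradient method attains the rate on both sides of the threshold.

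## 1. Introduction

In an INGARCH(1,1) model, a count $Y_t$ is conditionally Poisson distributed, and its unobserved intensity follows a recursion $\lambda_t=m(\lambda_{t-1},Y_{t-1})$. Linear link functions $m$ were studied by Ferland et al. (2006) and Fokianos et al. (2009). Neumann (2011) established stationarity and ergodicity for arbitrary contractive links.

Wechsung and Neumann (2020) estimated such a link nonparametrically, adapting a least squares method of Meister and Kreiss (2016). They proved that the global minimizer of the contrast has squared loss $O_{\mathbb P}(n^{-2/3}(\log n)^2)$. However, a candidate function enters the contrast through its own iterates, so the problem is not convex. They attacked it on a spline sieve with a genetic algorithm, whose four runs returned four different estimates, and they left the optimization problem open. It has thus been unclear whether the output of a local search has any statistical guarantee.

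For linear recursions this question has a long history. Åström and Söderström (1974) showed that the asymptotic likelihood of a correctly specified ARMA model has no false local maxima. Söderström and Stoica (1982) and Bazanella et al. (2008) used passivity conditions to exclude false minima of related criteria. Hardt et al. (2018) derived from such a condition that gradient descent learns linear time-invariant systems. In the nonlinear case, Sattar and Oymak (2022) analysed gradient descent for observed states. Ribeiro et al. (2020) treated hidden states and showed that contraction keeps the derivatives of the criterion bounded as the sample grows, which does not exclude local minima.

In the present paper, we determine exactly how much contraction is needed. For the class of Wechsung and Neumann, a contraction constant below $1/\sqrt2$ makes every stationary point of the spline problem a good estimator, with a better logarithmic factor than was known for the global minimizer. Above $1/\sqrt2$ there are links for which inconsistent local minimizers persist as $n\to\infty$.

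This is one point on a curve. If slopes are restricted to $[L_0,L_1]$ and a finite-valued covariate such as the season is admitted, the boundary is $L_0=4L_1^3-3L_1$. To our knowledge, no sharp condition of this kind was known for a nonparametric class of recursions with hidden state. After stating the result, we discuss the threshold and give an algorithm that works on both sides of it.

## 2. Assumptions and main result

Throughout, $\mathbb N=\{0,1,\dots\}$, and the constants satisfy
$$M>0,\qquad -L_1\le L_0<L_1,\qquad L_2>0,\qquad L_1+L_2<1 .$$

**Definition 2.1.** For a finite set $Z$, let $\mathcal G$ be the class of functions $g\colon[0,M]\times\mathbb N\times Z\to[0,M]$ such that, for all $\lambda<\lambda'$, $y$ and $z$,
$$L_0\le\frac{g(\lambda',y,z)-g(\lambda,y,z)}{\lambda'-\lambda}\le L_1,\qquad |g(\lambda,y+1,z)-g(\lambda,y,z)|\le L_2. \tag{C}$$

For $L_0=-L_1$ and $\#Z=1$ this is the class of Wechsung and Neumann (2020). We give $\mathcal G$ the topology of uniform convergence on bounded sets. It is convex and, by the Arzelà–Ascoli theorem, compact.

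A *model* consists of a finite set $Z$, a known nonrandom sequence $(z_t)$ in $Z$, a link $m\in\mathcal G$ and an initial law on $[0,M]$. We make the following assumptions on the data and the candidate functions.

- **(A1)** The variable $\lambda_0$ has the initial law. Given $\lambda_0,Y_0,\dots,Y_{t-1}$, the count $Y_t$ has the law $\mathrm{Poiss}(\lambda_t)$, and $\lambda_{t+1}=m(\lambda_t,W_t)$ with $W_t=(Y_t,z_t)$. We observe $Y_0,\dots,Y_n$, where $n\ge2$.
- **(A2)** Let $d=\lceil(n/\log n)^{1/3}\rceil$, $\Delta=M/d$ and $B=\lceil3\log n\rceil$. The sieve $\mathcal S_n$ consists of all $g\in\mathcal G$ for which each $g(\cdot,y,z)$ is a $C^1$ quadratic spline with knots $0,\Delta,\dots,M$, and $g(\cdot,y,z)=g(\cdot,B,z)$ for $y\ge B$.

The fitted intensities of a candidate $g$ are $x_0(g)=0$ and $x_{t+1}(g)=g(x_t(g),W_t)$. The contrast and the loss are
$$\Phi_n(g)=\frac1n\sum_{t=1}^n\big(Y_t-x_t(g)\big)^2,\qquad \mathcal L_n(g,m)=\int(g-m)^2\,d\pi_n .$$
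Here $\pi_n$ is the average of the laws of $(\lambda_t,W_t)$, $0\le t<n$. In a stationary model without covariate, $\pi_n$ is the stationary distribution.

**Definition 2.2.** A function $g\in\mathcal S_n$ is a *stationary point* if the directional derivative $\Phi_n'(g)[h-g]$ is nonnegative for all $h\in\mathcal S_n$.

Every local or global minimizer of $\Phi_n$ on $\mathcal S_n$ is a stationary point. The next definition describes an obstacle to local search that does not disappear with more data.

**Definition 2.3.** A *trap* is a nonrandom open set $U\subset\mathcal G$ for which there are $g^*\in U$ and $c>0$ such that, with probability tending to one,
$$\inf_{\partial U}\Phi_n\ge\Phi_n(g^*)+c\qquad\text{and}\qquad\inf_U\Phi_n\ge\Phi_n(m)+c .$$

Thus every function in a trap fits the data badly, and every continuous path from $g^*$ out of the trap must raise the contrast by a fixed amount.

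**Theorem 2.4.** *Suppose (A1) and (A2) hold.*

*(i) Assume*
$$L_0>4L_1^3-3L_1. \tag{T}$$
*Then there is a random variable $V_n$ such that*
$$\mathcal L_n(g,m)\le V_n\ \text{ for all stationary points } g,\qquad \mathbb E V_n\le C\,(\log n/n)^{2/3}.$$
*The constant $C$ depends only on $M,L_0,L_1,L_2$ and $\#Z$.*

*(ii) If $L_0\ge4L_1^3-3L_1$, no model has a trap.*

*(iii) If $L_0<4L_1^3-3L_1$, some model has a trap. It can be chosen stationary and without covariate if $L_0=-L_1$, and with a periodic covariate otherwise. In this model there is $c'>0$ such that, with probability tending to one, $\Phi_n$ has local minimizers with loss at least $c'$, both on $\mathcal S_n$ and on $\mathcal G$.*

Section 6 derives the theorem from several lemmas, which are proved in Section 7.

## 3. The threshold

By the triple angle formula, (T) says that $L_0>\cos(3\arccos L_1)$. For $L_0=-L_1$ it reduces to $L_1<1/\sqrt2$. For nondecreasing links, $L_0=0$, it reduces to $L_1<\sqrt3/2$. Another equivalent form is
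$$\frac{1-L_0}{1-L_1}<(1+2L_1)^2 .$$
High persistence is therefore harmless in itself. What matters is the ratio of the fastest to the slowest local rate of forgetting, and its critical value tends to nine as $L_1\to1$. For example, $L_1=0.9$ is allowed as soon as $L_0>0.216$.

The mechanism is as follows. The error of the fitted intensities, and its derivative in the direction away from the truth, are two filtered versions of the same sequence. One filter uses slopes $a_t$ of the true link, and the other uses slopes $b_t$ of the candidate. Moving towards the truth improves the fit if the two outputs are positively correlated.

For constant slopes this is the classical passivity condition that $(1-ae^{i\omega})/(1-be^{i\omega})$ have positive real part, which holds for all $a,b\in(-1,1)$. The threshold arises because slopes vary along the trajectory. The frequency domain argument is then unavailable, and we replace it by a storage function in the sense of Willems (1972). The number $1/\sqrt2$ also occurs in Hardt et al. (2018), as a sufficient bound on the $\ell_1$ norm of the coefficients of a linear system of higher order. Guarantees for all stationary points, in the form of part (i), are familiar from Loh and Wainwright (2015).

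## 4. Practical estimation

Let $N_0,\dots,N_{d+1}$ be the quadratic B-splines for our knots, with triple knots at $0$ and $M$. Put $\zeta_0=0$, $\zeta_i=(i-\frac12)\Delta$ for $1\le i\le d$, and $\zeta_{d+1}=M$. We use the following standard facts (de Boor, 2001). The $N_i$ are nonnegative and sum to one, and $N_i$ is supported within distance $2\Delta$ of $\zeta_i$. A spline $f=\sum_i\alpha_iN_i$ has a piecewise linear derivative, and
$$f(0)=\alpha_0,\qquad f'(i\Delta)=\frac{\alpha_{i+1}-\alpha_i}{\zeta_{i+1}-\zeta_i}. \tag{1}$$

A coefficient array $\alpha=(\alpha_i(y,z))$ has $p=(d+2)(B+1)\#Z$ entries and defines the function $S\alpha(\lambda,y,z)=\sum_i\alpha_i(y\wedge B,z)N_i(\lambda)$. Let $\mathcal A_n$ be the polytope given by
$$0\le\alpha_i(y,z)\le M,\qquad L_0\le\frac{\alpha_{i+1}(y,z)-\alpha_i(y,z)}{\zeta_{i+1}-\zeta_i}\le L_1,\qquad|\alpha_i(y+1,z)-\alpha_i(y,z)|\le L_2 .$$
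Then $S\mathcal A_n\subset\mathcal S_n$. For $g\in\mathcal G$, the array $(g(\zeta_i,y,z))$ belongs to $\mathcal A_n$, and the corresponding spline $g^{(n)}$ satisfies
$$|g^{(n)}-g|\le2\Delta\quad\text{on }\{y\le B\}. \tag{2}$$

Write $g'$ for the derivative in $\lambda$. For $g\in\mathcal S_n$, a direction $h$ and a damping factor $\gamma\in[0,1]$, define $D_0=0$ and
$$D_{t+1}=\gamma g'(x_t(g),W_t)D_t+h(x_t(g),W_t),\qquad\Phi_n^\gamma(g)[h]=\frac2n\sum_{t=1}^n(x_t(g)-Y_t)D_t. \tag{3}$$
For $\gamma=1$ this is $\Phi_n'(g)[h]$. Let $G(\alpha)\in\mathbb R^p$ represent the linear form $\beta\mapsto\Phi_n^\gamma(S\alpha)[S\beta]$. One forward and one backward pass through the data compute it in $O(n+p)$ operations.

Start at any $\alpha^0\in\mathcal A_n$, and let $\alpha^{k+1}$ be the Euclidean projection of $\alpha^k-(p/n)G(\alpha^k)$ onto $\mathcal A_n$. With $K_n=\lceil n^2/p\rceil=O(n^{5/3})$, put
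$$\tilde m_n=\frac1{K_n}\sum_{k<K_n}S\alpha^k .$$
We call $\gamma$ *admissible* if $\gamma=1$ and (T) holds, or if $L_1^2(1+\gamma^2)<1$.

**Theorem 4.1.** *Suppose (A1) and (A2) hold and $\gamma$ is admissible. Then, for every starting point, $\mathbb E\,\mathcal L_n(\tilde m_n,m)\le C(\log n/n)^{2/3}$, where $C$ depends only on $M,L_0,L_1,L_2,\#Z$ and $\gamma$.*

The choice $\gamma=0$ is always admissible. It treats the current fitted intensities as fixed regressors, an idea that underlies the iterative method of Bühlmann and McNeil (2002) for GARCH models. See Deng et al. (2026) for a recent iterated estimator in that setting.

## 5. Conclusion

Under (T), a local search on the spline sieve achieves the rate $(\log n/n)^{2/3}$, and no global optimization is needed. When the inequality is strictly reversed, local minimization of the contrast can be inconsistent, and damping the gradient repairs this.

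The negative result is a worst case statement. Our traps are shallow, they are built at small intensities, and the period of the covariate may be long. For $L_0>-L_1$ we do not know whether the boundary moves if covariates are forbidden. On the boundary itself we exclude traps but prove no rate for stationary points.

## 6. Proof of the main result

From now on we write $L=L_1$, $\ell=L_0$, $\xi_t=Y_t-\lambda_t$ and $\delta_n^2=(\log n/n)^{2/3}$. Note that $\Delta^2\asymp p/n\asymp\delta_n^2$. Let $\langle v,w\rangle_n=n^{-1}\sum_{t=1}^nv_tw_t$, with norm $\|\cdot\|_n$. Let $\hat\pi_n$ be the empirical measure of $(\lambda_t,W_t)$, $0\le t<n$, so that $\mathbb E\hat\pi_n=\pi_n$. Positive constants $C$ may change from line to line.

We repeatedly use that $|w_t|\le L|w_{t-1}|+|f_t|$ for $1\le t\le n$ implies
$$(1-L)\|w\|_n\le\|f\|_n+|w_0|/\sqrt n. \tag{4}$$
The numbers $x_{t+1}(g)-\lambda_{t+1}$ and $(g-m)(\lambda_t,W_t)$ differ by at most $L|x_t(g)-\lambda_t|$. Hence, for $g\in\mathcal G$,
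$$(1-L)\|x(g)-\lambda\|_n-\frac M{\sqrt n}\le\hat\pi_n\big((g-m)^2\big)^{1/2}\le2\|x(g)-\lambda\|_n+\frac M{\sqrt n}. \tag{5}$$
Also, $\mathbb P\{Y_t>B\}\le e^{M(e-1)-B}\le Cn^{-3}$. With (2) and (5) this gives
$$\mathbb E\|x(m^{(n)})-\lambda\|_n^2\le C\delta_n^2. \tag{6}$$

The first lemma is deterministic and is the source of the threshold.

**Lemma 6.1.** *Let $a_t,b_t\in[\ell,L]$, $r_t\in\mathbb R$, $e_0=D_0=0$, and*
$$e_t=a_te_{t-1}+r_t,\qquad D_t=\gamma b_tD_{t-1}+r_t .$$
*If $\gamma$ is admissible, then $\langle e,D\rangle_n\ge\kappa\|e\|_n^2$ with $\kappa=\kappa(\ell,L,\gamma)>0$. If $\gamma=1$ and $\ell\ge4L^3-3L$, then $\langle e,D\rangle_n\ge0$.*

The next two lemmas control the noise and the passage from $\hat\pi_n$ to $\pi_n$. For $g\in\mathcal S_n$, let $D(g)$ be the sequence in (3) with $h=g-m^{(n)}$.

**Lemma 6.2.** *For each $\eta>0$ there is $V_n'\ge0$ with $\mathbb EV_n'\le C_\eta\delta_n^2$ such that $\langle\xi,D(g)\rangle_n\le\eta\|D(g)\|_n^2+V_n'$ for all $g\in\mathcal S_n$.*

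**Lemma 6.3.** *There is $V_n''\ge0$ with $\mathbb EV_n''\le C\delta_n^2$ such that $\mathcal L_n(g,m)\le4\hat\pi_n((g-m)^2)+V_n''$ for all $g\in\mathcal G$.*

*Proof of Theorem 2.4 (i) and Theorem 4.1.* Let $\gamma$ be admissible, $g\in\mathcal S_n$, $e=x(g)-x(m^{(n)})$ and $D=D(g)$. The recursions of Lemma 6.1 hold with $r_t=(g-m^{(n)})(x_{t-1}(g),W_{t-1})$, where $a_t$ is a difference quotient of $m^{(n)}$. By (4), $\|D\|_n\le2\|e\|_n/(1-L)$. Lemmas 6.1 and 6.2, with $\eta$ small, yield
$$\tfrac12\Phi_n^\gamma(g)[g-m^{(n)}]=\big\langle e+(x(m^{(n)})-\lambda)-\xi,\,D\big\rangle_n\ge\tfrac\kappa2\|e\|_n^2-C\|x(m^{(n)})-\lambda\|_n^2-V_n' .$$
Combining this with (5), (6) and Lemma 6.3, we obtain a fixed $C_0>0$ and a variable $V_n$ with $\mathbb EV_n\le C\delta_n^2$ such that
$$\mathcal L_n(g,m)\le C_0\,\Phi_n^\gamma(g)[g-m^{(n)}]+V_n\qquad\text{for all }g\in\mathcal S_n. \tag{7}$$
For $\gamma=1$ and a stationary point $g$, the first term on the right is nonpositive. This proves part (i).

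For Theorem 4.1 we use the telescoping argument of Zinkevich (2003). Let $\alpha^*\in\mathcal A_n$ be the coefficient array of $m^{(n)}$, and let $s=p/n$. Since projection is nonexpansive,
$$|\alpha^{k+1}-\alpha^*|^2\le|\alpha^k-\alpha^*|^2-2s\,G(\alpha^k)\cdot(\alpha^k-\alpha^*)+s^2|G(\alpha^k)|^2 .$$
We have $|\alpha^0-\alpha^*|^2\le M^2p$. Since $\|S\beta\|_\infty\le|\beta|$, (3) gives $|G(\alpha^k)|\le\bar G:=2(M+\|Y\|_n)/(1-L)$. Summation over $k$ shows that the average of $G(\alpha^k)\cdot(\alpha^k-\alpha^*)$ is at most $(M^2+\bar G^2)p/(2n)$, whose expectation is at most $C\delta_n^2$. Now average (7) over the iterates and use that $\mathcal L_n(\cdot,m)$ is convex. ∎

For the remaining parts, a rough control of the noise is enough.

**Lemma 6.4.** *In every model, $\sup_{g\in\mathcal G}\big|\Phi_n(g)-\Phi_n(m)-\|x(g)-\lambda\|_n^2\big|\to0$ in probability.*

*Proof of Theorem 2.4 (ii).* Suppose $U$ is a trap. Put $g_s=m+s(g^*-m)$ and $e(s)=x(g_s)-x(m)$, which is Lipschitz in $s\in[0,1]$. Fix $s>0$ at which $e$ is differentiable. For $s'\neq s$,
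$$e_t(s')-e_t(s)=b_t(s')\big(e_{t-1}(s')-e_{t-1}(s)\big)+(s'-s)(g^*-m)(x_{t-1}(g_s),W_{t-1})$$
with $b_t(s')\in[\ell,L]$. Divide by $s'-s$ and let $s'\to s$ along a sequence on which all $b_t(s')$ converge. Then $e(s)$ and $D=s\,\dot e(s)$ satisfy the recursions of Lemma 6.1 with $\gamma=1$ and $r_t=(g_s-m)(x_{t-1}(g_s),W_{t-1})$. Hence $\|e(s)\|_n$ is nondecreasing in $s$.

Since $m\notin U$, some $g_s$ lies in $\partial U$. As $\|x(m)-\lambda\|_n\to0$, Lemma 6.4 gives $\Phi_n(g_s)\le\Phi_n(g^*)+o_{\mathbb P}(1)$, a contradiction. ∎

We turn to the construction of traps. In the symmetric case a tent map suffices.

**Lemma 6.5.** *If $\ell=-L$ and $L>1/\sqrt2$, some stationary model without covariate has a trap.*

The general case is harder. The failure of Lemma 6.1 obstructs only the direction towards the truth, whereas a trap has to obstruct every direction in $\mathcal G$. We shall arrange pieces of trajectory so that each improvement of one piece is blocked, through a slope constraint, by another piece with the same covariate value. In the following definition, $e_t$ stands for an error of the fitted intensity and $u_t$ for a Lagrange multiplier.

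**Definition 6.6.** An *episode* has a weight $w>0$ and steps $t=1,\dots,T$. Step $t$ carries a *type* $(a_t,b_t)\in[\ell,L]\times\{\ell,L\}$ and a number $u_t$. With $u_0=u_{T+1}=0$ and $b_{T+1}=L$, put $e_t=u_t-b_{t+1}u_{t+1}$ for $0\le t\le T$. The *level* of step $t$ is
$$r_t=e_t-a_te_{t-1}=(1+a_tb_t)u_t-a_tu_{t-1}-b_{t+1}u_{t+1}, \tag{8}$$
and its *strength* is $w|u_t|$. We require that $u_tr_t\ne0$ for all steps and that
$$\sum_{t=0}^T\prod_{j=1}^ta_jb_j\ne0. \tag{9}$$
A step is a *source* if $u_tr_t<0$ and a *sink* if $u_tr_t>0$.

A *network* is a finite nonempty collection of episodes in which every sink is matched with its own source of the same type, the same level and strictly greater strength. In each matched pair, at most one of the two steps may be directly followed by a matched step.

**Lemma 6.7.** *If $-L<\ell<4L^3-3L$, a network exists.*

**Lemma 6.8.** *If a network exists, some model with a periodic covariate has a trap.*

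*Proof of Theorem 2.4 (iii).* Lemmas 6.5, 6.7 and 6.8 provide a trap $U$. By (2), the spline approximation $g^{*(n)}$ lies in $U$ for large $n$. By (2), (4) and Lemma 6.4, $\Phi_n(g^{*(n)})-\Phi_n(g^*)\to0$ in probability. With probability tending to one, the minima of the continuous function $\Phi_n$ on the compact sets $\bar U$ and $\bar U\cap\mathcal S_n$ are therefore attained in $U$. They are local minima on $\mathcal G$ and $\mathcal S_n$, respectively.

Moreover, $\inf_U\|x(g)-\lambda\|_n^2\ge c/2$ with probability tending to one. Using (5) and taking expectations for each fixed $g\in U$, we see that $\inf_U\mathcal L_n(g,m)$ is bounded away from zero for large $n$. ∎

## 7. Proofs of auxiliary results

**Proof of Lemma 6.1.** Consider the quadratic form
$$Q_{a,b}(u,v)=(u-av)(u-bv)-\mu(u^2-v^2),\qquad0<\mu<1 .$$
It is positive semidefinite if
$$(a-b)^2\le4\mu(1-\mu-ab), \tag{10}$$
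and positive definite if the inequality is strict.

Let $\gamma=1$. Since $Q_{a,b}$ is affine in each of $a$ and $b$, it suffices to consider $a,b\in\{\ell,L\}$. Take $\mu=1-L^2$. Then (10) holds for $a=b$. For $a\ne b$ it reads $L-\ell\le4L(1-L^2)$, that is, $\ell\ge4L^3-3L$. Under (T), a slightly smaller $\mu$ makes all these inequalities strict.

If instead $L^2(1+\gamma^2)<1$, take $\mu=1/2$. Then (10) for the pair $(a,\gamma b)$ reads $a^2+\gamma^2b^2\le1$ and holds strictly. In all cases, compactness gives $Q_{a,\gamma b}(u,v)\ge\kappa(u-\gamma bv)^2$ for $a,b\in[\ell,L]$, where $\kappa\geq0$, and $\kappa>0$ if $\gamma$ is admissible.

Now put $u_{n+1}=0$ and $u_t=e_t+\gamma b_{t+1}u_{t+1}$. Summing by parts twice,
$$\sum_{t=1}^ne_tD_t=\sum_{t=1}^nu_tr_t=\sum_{t=1}^n(u_t-a_{t+1}u_{t+1})(u_t-\gamma b_{t+1}u_{t+1})\ge\mu u_1^2+\kappa\sum_{t=1}^ne_t^2 .\qquad∎$$

**Proof of Lemma 6.2.** Note that $|D_t(g)|\le M/(1-L)$. Let $g,\tilde g\in\mathcal S_n$ with $\|g-\tilde g\|_\infty\le\varepsilon\Delta$. Then $|x_t(g)-x_t(\tilde g)|\le C\varepsilon\Delta$. Markov's inequality for quadratic polynomials gives $\|g'-\tilde g'\|_\infty\le8\varepsilon$, and $g'$ is Lipschitz with constant $2/\Delta$. Subtracting the recursions (3), we obtain
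$$|D_{t+1}(g)-D_{t+1}(\tilde g)|\le L|D_t(g)-D_t(\tilde g)|+C\varepsilon(|D_t(g)|+\Delta).$$
Consequently,
$$\max_t|D_t(g)-D_t(\tilde g)|\le C\varepsilon,\qquad\|D(g)-D(\tilde g)\|_n\le C\varepsilon(\|D(g)\|_n+\Delta). \tag{11}$$

By (1), the first coefficient of each spline $g(\cdot,y,z)$ lies in $[0,M]$, and consecutive coefficients differ by at most $\Delta$. Rounding down to multiples of $2^{-j}\Delta$ thus produces at most $(2^jd+1)(2^{j+1}+1)^{d+1}$ patterns for each $(y,z)$. Hence $\mathcal S_n$ contains a set $\mathcal N_j$ that is $2^{-j}\Delta$-dense in the supremum norm, with $\log\#\mathcal N_j\le C(j+1)p$.

For $|s|\le1$, the conditional expectation of $e^{s\xi_t}$ given the past is at most $e^{Ms^2}$. For a predictable sequence $H$ with $|H_t|\le1/\theta$, the exponential supermartingale therefore gives
$$\mathbb P\big\{\langle\xi,H\rangle_n>\theta M\|H\|_n^2+v/(\theta n)\big\}\le e^{-v}. \tag{12}$$

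At stage $0$ consider all $H=D(g_0)$ with $g_0\in\mathcal N_0$. At stage $j\ge1$ consider all $H=D(g_j)-D(g_{j-1})$ with $g_j\in\mathcal N_j$, $g_{j-1}\in\mathcal N_{j-1}$ and $\|g_j-g_{j-1}\|_\infty\le3\cdot2^{-j}\Delta$. There are at most $e^{C_1(j+1)p}$ sequences at stage $j$, and they are bounded by $C_22^{-j}$. Fix $\theta\le1/C_2$, and apply (12) at stage $j$ with $2^j\theta$ and $v+(C_1p+1)(j+1)$ in place of $\theta$ and $v$. All resulting bounds hold simultaneously with probability at least $1-e^{-v}$.

For $g\in\mathcal S_n$, choose nearest points $g_j\in\mathcal N_j$. By (11), $D(g)$ is the sum of the corresponding sequences $H$, and the one at stage $j$ has norm at most $C2^{-j}(\|D(g)\|_n+\Delta)$. Summing the bounds yields
$$\langle\xi,D(g)\rangle_n\le C\theta(\|D(g)\|_n^2+\Delta^2)+\frac{C(p+v)}{\theta n}\qquad\text{for all }g\in\mathcal S_n .$$
Choose $\theta$ with $C\theta\le\eta$ and integrate over $v$. ∎

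**Proof of Lemma 6.3.** Let $\phi_0,\dots,\phi_d$ be the piecewise linear hat functions at the knots. Let $\psi$ range over the products $\phi_i\otimes\mathbf 1_{\{y\}}\otimes\mathbf 1_{\{z\}}$ with $y\le B$. These sum to one on $\{y\le B\}$. Call $\psi$ *bad* if $\hat\pi_n(\psi)<\pi_n(\psi)/2$.

The function $f=g-m$ oscillates by at most $4\Delta$ on the support of $\psi$. If $\psi$ is not bad, it follows that $\pi_n(f^2\psi)\le\hat\pi_n((4f^2+64\Delta^2)\psi)$. The asserted inequality thus holds with
$$V_n''=64\Delta^2+M^2\pi_n\{y>B\}+M^2\sum_{\psi\text{ bad}}\pi_n(\psi).$$
By Chebyshev's inequality, the last sum has expectation at most $4\sum_\psi\operatorname{var}(\hat\pi_n(\psi))/\pi_n(\psi)$, where terms with $\pi_n(\psi)=0$ are omitted.

Let $q_y$ be the largest absolute value that $e^{-\lambda}\lambda^y/y!$ or its derivative takes on $[0,M]$, so that $\sum_yq_y<\infty$. Put $\psi_t=\psi(\lambda_t,W_t)$. Its conditional mean is a function of $\lambda_t$ with values in $[0,q_y]$ and Lipschitz constant at most $q_y(1+1/\Delta)$.

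Two Poisson variables can be coupled with $\mathbb E|Y-Y'|=|\lambda-\lambda'|$. By (C), each transition of the Markov chain $(\lambda_t)$ therefore multiplies Lipschitz constants by at most $L+L_2$. Since $\psi_s\ge0$, we get for $s<t$
$$|\operatorname{cov}(\psi_s,\psi_t)|\le\mathbb E\psi_s\cdot q_y\min\{1,(M+d)(L+L_2)^{t-s-1}\}.$$
Hence $\operatorname{var}(\hat\pi_n(\psi))\le n^{-1}\pi_n(\psi)(1+Cq_y\log n)$. The sum over $\psi$ above is then at most $Cd(B+\log n)/n\le C\delta_n^2$. ∎

**Proof of Lemma 6.4.** We have $\Phi_n(g)=\|\xi\|_n^2-2\langle\xi,x(g)-\lambda\rangle_n+\|x(g)-\lambda\|_n^2$ and $\|x(m)-\lambda\|_n\to0$. For fixed $g$, the inner product is an average of martingale differences and has variance at most $M^3/n$.

Given $\varepsilon>0$, choose $y_0$ with $\sup_t\mathbb P\{Y_t>y_0\}\le\varepsilon^2$, and a finite subset of $\mathcal G$ that is uniformly $\varepsilon$-dense on $\{y\le y_0\}$. By (4), replacing $g$ by a nearest member changes the inner product by at most $C\|\xi\|_n(\varepsilon+\hat\pi_n\{y>y_0\}^{1/2})$. This bound is free of $g$ and has expectation at most $C\varepsilon$. ∎

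**Proof of Lemma 6.5.** Since $4L^2(1-L^2)<1$, we can fix $K$ with
$$\sum_{k=0}^KL^{2k}>4L^2. \tag{13}$$
For $0<\varepsilon\le\min\{M/3,L_2/2\}$, define
$$m(\lambda,0)=\varepsilon+L(\varepsilon-|\lambda-2\varepsilon|)_+,\qquad m(\lambda,1)=2\varepsilon,\qquad m(\lambda,y)=\varepsilon\quad(y\ge2).$$
Let $g^*=m$ for $y\le1$, and $g^*(\lambda,y)=\varepsilon(1+2L^2)$ for $y\ge2$. Both functions belong to $\mathcal G$. By Neumann (2011), a link satisfying (C) with $L_1+L_2<1$ and without covariate has a unique stationary process, and this process is ergodic. We use this process. The symbol $o(1)$ refers to $\varepsilon\to0$, taken after $n\to\infty$.

Put $R=\lceil\varepsilon^{-1/2}\rceil$. As $\lambda_t\in[\varepsilon,2\varepsilon]$, any $R$ consecutive counts vanish with conditional probability $1-o(1)$. After such a run the intensity is $\varepsilon(1+o(1))$. Hence $\mathbb P\{Y_t\ge2\}=\frac12\varepsilon^2(1+o(1))$. Call a block of $R$ zeros, one count $j$ and $K$ zeros *pattern $j$*. Patterns $1$ and $2$ have probabilities $\varepsilon(1+o(1))$ and $\frac12\varepsilon^2(1+o(1))$.

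We first bound the error of $g^*$. After a count $1$, it vanishes until the next count of at least $2$. Right after a count of at least $2$, it equals $2L^2\varepsilon$. Since $1<2L^2<2$, it equals $2(1-L^2)L^k\varepsilon$ after $k\ge1$ further zeros. The squares of these numbers sum to $4L^2\varepsilon^2$. Thus, almost surely,
$$\limsup_n\|x(g^*)-\lambda\|_n^2\le\tfrac12\varepsilon^4(4L^2+o(1)). \tag{14}$$

For $g\in\mathcal G$, let $\omega(g)$ be the fixed point of $g(\cdot,0)$. It is continuous in $g$, so
$$U=\{g:\ g(\omega(g),2)>2\varepsilon\}$$
is open, and it contains $g^*$. Denote by $\varepsilon(1+A_{j,k})$ the result of applying $g(\cdot,0)$ exactly $k$ times to $g(\omega(g),j)$.

At the $K+1$ times following the count $j$ in pattern $j$, the fitted intensities are within $ML^R$ of these numbers, and $ML^R\le\varepsilon^2$ for small $\varepsilon$. The true intensities there are $\varepsilon(1+L^k)$ for $j=1$ and $\varepsilon$ for $j=2$. Distinct occurrences involve disjoint sets of such times. Put $\varrho=\max_{k\le K}|A_{1,k}-L^k|$. With probability tending to one, both of the following bounds hold for all $g$:
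$$\|x(g)-\lambda\|_n^2\ge\tfrac12\varepsilon^3(\varrho-\varepsilon)_+^2,\qquad\|x(g)-\lambda\|_n^2\ge\tfrac12\varepsilon^4(1-o(1))\sum_{k=0}^K(A_{2,k}-\varepsilon)_+^2 .$$

On $U$ we have $A_{2,0}>1$, so the second bound is at least $\varepsilon^4/4$. On $\partial U$ we have $A_{2,0}=1$. Contraction gives $|A_{2,k}-A_{1,k}|\le|1-A_{1,0}|\le\varrho$, whence $A_{2,k}\ge L^k-2\varrho$. If $\varrho\ge\varepsilon^{1/4}$, the first bound is at least $\varepsilon^{7/2}/4$. Otherwise the second is at least $\frac12\varepsilon^4(\sum_{k\le K}L^{2k}-o(1))$. By (13), both exceed the bound (14) once $\varepsilon$ is fixed small enough. Lemma 6.4 shows that $U$ is a trap. ∎

**Proof of Lemma 6.7.** Multiplying all $u_t$ of an episode by a nonzero number, and changing its weight, preserves sources and sinks. We may thus prescribe the level and the strength of one step of any episode.

We construct three kinds of episodes. Two are almost mirror images of each other, but leave a small gain in both level and strength. The third changes the type at a loss. Two trees then compound the gain until it pays for the loss.

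*Step 1: constants.* Let $\sigma\in(0,1)$ solve $(L+\ell)(\sigma+1/\sigma)=2(1+\ell L)$. Since
$$(L+\ell)(L+1/L)-2(1+\ell L)=(1-L^2)(\ell/L-1)<0,$$
we have $\sigma<L$. Write $L=\cos\vartheta_1$ and $\ell=\cos\vartheta_0$ with angles in $(0,\pi)$. The hypothesis gives $\vartheta_1<\pi/4$ and $\vartheta_0>3\vartheta_1$. Therefore
$$\tau_0:=\frac{L+\ell}2\sigma-\ell L=\frac{1-\ell L-\sqrt{(1-L^2)(1-\ell^2)}}2=\sin^2\frac{\vartheta_0-\vartheta_1}2\in(1-L^2,1).$$
Fix $\tau\in(1-L^2,\tau_0)$ with $\tau_0-\tau<(L-\ell)\sigma/2$. Choose $J\ge1$ and $q\in(0,L)$ such that $\sum_{i=0}^J(qL)^i=1/\tau$.

Given steps $1,\dots,K$ with $u_K>0$, we append a *tail* of $J$ steps of type $(L,L)$ with
$$u_{K+j}=\tau u_Kq^j\sum_{i=0}^{J-j}(qL)^i .$$
Then $e_{K+j}=\tau u_Kq^j$ for $0\le j\le J$. All tail steps are sources because $q<L$, and
$$r_K=(\tau+a_Kb_K)u_K-a_Ku_{K-1}. \tag{15}$$

*Step 2: collectors and distributors.* Put
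$$f_t=\sigma^{-t}-\sigma^t,\qquad h_t=L^{-t}-\ell^t,\qquad\rho_t=\tfrac12(L-\ell)(f_{t+1}-f_{t-1}).$$
Here $f_0=h_0=0$, and all three sequences are positive for $t\ge1$. Direct calculation gives
$$(1+\ell L)f_t=\tfrac12(L+\ell)(f_{t-1}+f_{t+1}),\qquad(1+\ell L)h_t=\ell h_{t-1}+Lh_{t+1}. \tag{16}$$

A *collector* has $K$ steps of type $(L,\ell)$ with $u_t=f_t$, followed by a tail. By (8) and (16), its steps $t<K$ are sinks of level $\rho_t$. Denote the level of its step $K$ by $-\rho_+$.

A *distributor* has $K$ steps of type $(\ell,L)$ with $u_t=\tilde f_t:=f_t+sh_t$, where $s>0$, followed by a tail. Its steps $t<K$ are sources of level $-\rho_t$. Denote the level of its step $K$ by $\rho_-$.

By (15), as first $s\to0$ and then $K\to\infty$,
$$\rho_\pm/f_K\to\tfrac12(L-\ell)\sigma\pm(\tau_0-\tau).$$
The sum in (9) tends to $1/(1-\ell L)$. Since $h_t/f_t\to0$, there are arbitrarily large $K$ with $h_K/f_K<h_t/f_t$ for all $1\le t<K$. Fix a large such $K$ and then a small $s>0$. Then (9) holds, and there is $\nu>1$ with
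$$0<\rho_-<\rho_+,\qquad\tilde f_t/\tilde f_K\ge\nu^3f_t/f_K\quad(1\le t<K). \tag{17}$$
So step $K$ is a source in a collector and a sink in a distributor. Put $\chi=\rho_-/\rho_+\in(0,1)$.

*Step 3: converters.* Consider the four changes of type
$$(\ell,L)\to(L,\ell)\to(L,L)\to(L,L)\to(\ell,L). \tag{18}$$
We claim that there are $\theta_0,\varphi>0$ such that, for each arrow and each $\theta\in(-\theta_0,0)$, there is an episode of three steps with these properties:

- one outer step is a sink of the old type;
- the other outer step is a source of the new type, with $\theta$ times the level and at least $\varphi$ times the strength of the sink;
- the middle step is a source.

Give the middle step a type $(a,L)$ with $a>0$ for which (9) holds. This is possible because the sum in (9) is $1+a_1b_1(1+aL(1+a_3b_3))$, which vanishes for at most one $a$. Let $u_2=\varepsilon>0$.

For the first three arrows, let step $1$ be the sink, so that $a_3=L$. Put $u_1=1$. Then $r_1=1+a_1b_1-L\varepsilon$, and the choice $u_3=(L\varepsilon+\theta r_1)/(1+Lb_3)$ gives $r_3=\theta r_1$. For the last arrow, let step $3$ be the sink and put $u_3=1$. Then $r_3=1+L^2-L\varepsilon$, and the choice $u_1=(L\varepsilon+\theta r_3)/(1+\ell L)$ gives $r_1=\theta r_3$.

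At $\theta=0$, the middle level tends to $-a$ or $-L$, respectively, as $\varepsilon\to0$. Fix a small $\varepsilon$. For small $|\theta|$ the sink has positive level, the middle level is negative, and all $u_t$ are bounded below by a positive constant. This proves the claim. Below, "the source" of a converter means the outer one.

*Step 4: two trees.* Choose $k\ge1$ so large that $\theta:=-\chi^{k/4}>-\theta_0$ and $\varphi^4\nu^k>8$. For a word $\mathbf t=(t_1,\dots,t_j)\in\{1,\dots,K-1\}^j$ with $0\le j\le k$, put
$$\Lambda(\mathbf t)=\prod_{i\le j}\Big(-\frac{\rho_{t_i}}{\rho_-}\Big),\qquad\Gamma(\mathbf t)=\prod_{i\le j}\frac{f_{t_i}}{f_K}.$$
We assign to each word

- a sink of type $(\ell,L)$, level $\Lambda(\mathbf t)$ and strength $\nu^{2j}\Gamma(\mathbf t)$;
- a source of type $(L,\ell)$, level $\theta\chi^{j-k}\Lambda(\mathbf t)$ and strength at least $\varphi\nu^{k+j}\Gamma(\mathbf t)$.

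For $j<k$ these are the steps $K$ of a new distributor and a new collector, and the source has exactly the stated strength. For $j=k$ they are the outer steps of a new converter for the first arrow in (18).

Let $j<k$ and $1\le t<K$. Step $t$ of the distributor at $\mathbf t$ is a source of level $\Lambda(\mathbf tt)$. By (17), its strength is at least $\nu^{2j+3}\Gamma(\mathbf tt)$. Match it with the sink of the word $\mathbf tt$. Step $t$ of the collector at $\mathbf t$ is a sink of level $\theta\chi^{j+1-k}\Lambda(\mathbf tt)$ and strength $\varphi\nu^{k+j}\Gamma(\mathbf tt)$. Match it with the source of $\mathbf tt$. In both pairs the source is strictly stronger.

The only unmatched sink is now that of the empty word, with level $1$ and strength $1$. The source of the empty word has level $\theta\chi^{-k}$ and strength $\varphi\nu^k$. Attach to it a chain of three converters for the last three arrows in (18), giving each sink the level and half the strength of the preceding source. The final source has type $(\ell,L)$, level $\theta^4\chi^{-k}=1$ and strength at least $\varphi^4\nu^k/8>1$. Match it with the remaining sink.

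Every matched pair contains step $K$ of a collector or distributor, or an outer step of a converter. Such a step either is last in its episode or is followed by an unmatched source. We have thus obtained a network. ∎

**Proof of Lemma 6.8.**

*Step 1: groups.* For every source of the network, of type $(a,b)$ and level $r$, add an episode with a single step of that type and $u_1=r/(1+ab)$. This *absorber* is a sink of level $r$. Its weight is fixed below. The source, its absorber and its matched sink, if any, form a *group*. The groups partition the steps. Within a group, the sign of $u$ at the source is opposite to its sign at the other members.

*Step 2: ordering.* We choose a constant $c_F$ for each group $F$, and numbers $v_0,\dots,v_T$ for each episode, such that $v_t=b_tv_{t-1}+c_F$ whenever step $t$ belongs to $F$. Call $v_{t-1}$ the *input* of step $t$. We require:

**(O)** In each group, the inputs of the steps with $u>0$ are strictly smaller than those of the steps with $u<0$ if $b=L$, and strictly larger if $b=\ell$.

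First prescribe inputs $\pm1$ for the two steps of each matched pair, in accordance with (O). At most one of the two is followed by a matched step. Choose their $c_F$ so that this successor, if there is one, receives its prescribed input. Next, run through each episode of the network in order, starting from the prescribed input or from $0$. At each unmatched source, choose $c_F$ so that the next step receives its prescribed input, if it has one. Finally, put the input of each absorber on the required side of the input of its source.

*Step 3: balance.* For $\eta>0$ put $x^*_t=\eta v_t$. In each episode let $\bar\lambda_t=a_t\bar\lambda_{t-1}-r_t$, where $\bar\lambda_0$ is determined by
$$\sum_{t=0}^Tb_1\cdots b_t\,(x_t^*-\bar\lambda_t)=0 .$$
By (9) this equation has a unique solution, which is continuous in $\eta$. For $\eta=0$ the solution is $\bar\lambda=-e$, because $\sum_tb_1\cdots b_te_t=u_0=0$.

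Put $\tilde e=x^*-\bar\lambda$, $\tilde u_{T+1}=0$ and $\tilde u_t=\tilde e_t+b_{t+1}\tilde u_{t+1}$. Then $\tilde u_0=0$, and $\tilde u\to u$ as $\eta\to0$. Fix $\eta>0$ so small that replacing $u$ by $\tilde u$ preserves all signs and the strict inequalities between strengths. Each absorber can then be given a positive weight such that $\sum_Fw\tilde u=0$ in its group $F$. Choose $\varrho>0$ smaller than half of every gap in (O) for $x^*$, and smaller than half of $\max|\tilde e_t|$.

By Dirichlet's theorem on simultaneous approximation, some positive integer multiple of the weight vector is arbitrarily close to a vector of positive integers. We can therefore replace each episode by a positive number of identical copies so that, counting all copies,
$$\sum_F\Big|\sum_{\text{steps in }F}\tilde u\,\Big|\le\varrho/8. \tag{19}$$

*Step 4: a deterministic barrier.* Arrange the positions $0,\dots,T$ of all copies, one copy after another, in a cycle of length $P$. Then $\bar\lambda$, $x^*$ and $\tilde e$ become vectors in $\mathbb R^P$. Label each transition inside a copy by the group of its step, and each transition between copies by a new symbol. These labels form the periodic covariate.

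The vectors $\bar\lambda$ and $x^*$ are periodic orbits of affine maps with slopes in $[\ell,L]$ that depend only on the label. For a group these maps are $v\mapsto av-r$ and $v\mapsto bv+\eta c_F$. For a new symbol, take slope $L$ and the required intercepts.

Let $x$ be a periodic orbit of any maps $\phi_z$, indexed by the labels, whose difference quotients lie in $[\ell,L]$. Suppose $\omega=x-x^*$ has Euclidean norm $\varrho$. Since $\tilde u_0=0$ in every copy, summation by parts gives
$$\tilde e\cdot\omega=\sum_{\text{steps}}\tilde u_t\,\beta_t,\qquad\beta_t=\omega_t-b_t\omega_{t-1}=\phi_F(x_{t-1})-b_tx_{t-1}-\eta c_F .$$
The function $v\mapsto\phi_F(v)-bv$ is nonincreasing for $b=L$ and nondecreasing for $b=\ell$. Moreover, $x$ still satisfies (O). In each group there is thus a number $\beta_F$, with $|\beta_F|\le2\varrho$, such that $\beta_t\ge\beta_F$ where $\tilde u_t>0$ and $\beta_t\le\beta_F$ where $\tilde u_t<0$. By (19), $\tilde e\cdot\omega\ge-\varrho^2/4$. Hence
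$$|x-\bar\lambda|^2\ge|x^*-\bar\lambda|^2+\varrho^2/2\qquad\text{if }|x-x^*|=\varrho. \tag{20}$$
The choice of $\varrho$ also gives $|x-\bar\lambda|\ge\varrho$ whenever $|x-x^*|\le\varrho$.

*Step 5: the Poisson model.* Let $\iota(v)=\varepsilon(A+v)$. Conjugation by $\iota$ turns $v\mapsto av+c$ into $\lambda\mapsto a\lambda+\varepsilon((1-a)A+c)$. Fix $A$ so large that all these intercepts, and all coordinates of $\iota(\bar\lambda)$ and $\iota(x^*)$, are positive. For small $\varepsilon$, the positive parts of the two conjugated families define links $m,g^*\in\mathcal G$ that do not depend on $y$. Indeed, truncation occurs only for a negative slope, and in that case $0\in[\ell,L]$. Start the process on the orbit $\iota(\bar\lambda)$. The counts are then independent, with periodic means at most $C\varepsilon$.

For $g\in\mathcal G$, the contractions $g(\cdot,0,z_t)$ have a unique $P$-periodic orbit $\iota(x^\circ(g))$, which is continuous in $g$. The set
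$$U=\{g:\ |x^\circ(g)-x^*|<\varrho\}$$
is open and contains $g^*$.

Let $R=\lceil\varepsilon^{-1/2}\rceil$. At a time preceded by $R$ zero counts, $x_t(g)$ is within $ML^R=o(\varepsilon)$ of the periodic orbit, uniformly in $g$. By the law of large numbers, such times have limiting frequency at least $1-CR\varepsilon$ in each residue class modulo $P$. With probability tending to one, we therefore have
$$\|x(g)-\lambda\|_n^2\ge\frac{\varepsilon^2}P\big(|x^\circ(g)-\bar\lambda|^2-o(1)\big)\qquad\text{for all }g\in\bar U,$$
where $o(1)$ refers to $\varepsilon\to0$ and is uniform on $\bar U$. On the other hand, $\|x(g^*)-\lambda\|_n^2\to\varepsilon^2|x^*-\bar\lambda|^2/P$. Fix $\varepsilon$ so that the $o(1)$ term is below $\varrho^2/4$. Then (20), the bound following it, and Lemma 6.4 show that $U$ is a trap. ∎
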